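# Folding Enables Local Entropy: A Short Proof of Quadratic Depth Dependence in Deep Variation-Norm ReLU Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Does a minimax lower bound quadratic in depth require bit extraction? Jiang, Gao and Cai (2026) showed that compositions of $L$ ReLU blocks of width $w$, under a layer-sum variation budget, contain local packings of log-cardinality $\Omega(L^2w^2\log w)$. Their proof imports an optimal approximation theorem whose core is a bit decoder. We prove their packing theorem and its minimax consequences at full strength, with no approximation theorem and no decoder. A spline with order $Lw^2$ independently chosen integer slopes is composed with a triangle wave. Slopes become frequencies, and one Fourier coefficient separates any two frequencies. The constants are explicit, and the only result we quote is Fano's inequality. The construction also improves the bounds at small budgets: for $L\ge16\log w$, a budget $20L$ gives risk $\Omega(\min\{1,L^2w^2/n\})$ at unit output bound and noise level, which gains a factor $\log w$.

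## 1. Introduction

A ReLU network of depth $L$ and width $w$ has order $Lw^2$ parameters, but estimating it can be as hard as estimating $L^2w^2\log w$ independent numbers. A proof of this needs a local packing: exponentially many functions whose distances from one another are comparable to their amplitude. Recording each parameter to high precision does not by itself give one, since the last digits may barely affect the function. The usual remedy is bit extraction, in which a subnetwork reads the digits of a parameter and displays each on its own part of the domain (Bartlett et al., 2019).

Jiang, Gao and Cai (2026) take this route for the class $\mathcal C_{L,w}(A,B)$ of compositions with total variation cost at most $A$ and sup norm at most $B$ (Section 2). Their main theorem provides a local packing of log-cardinality $\Omega(d^2w^2\log w)$ for every sufficiently large coding depth $d<L$, at all amplitudes up to an explicit function of the budget. Their minimax bounds quadratic in depth all follow from it. Our question is:

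> *Can this packing be written down directly, with a cost that can be checked block by block?*

The existing argument is indirect. It approximates a family of Lipschitz functions using Theorem 3.1 of Ou, Schenkel and Bölcskei (2024), and then amplifies the approximants. Behind that theorem lie a realization of general splines, a bit decoder, a median network for the transition regions, and an exchange of coefficient size for depth. Jiang et al. also have to repair a rescaling step in its proof and follow the repair through the construction.

**Our contributions.** We give an explicit packing (Theorem 3.1) and the resulting risk bound (Theorem 3.2). One choice of parameters recovers the packing theorem and the radius-explicit lower bound of Jiang et al., for all their budgets, amplitudes and coding depths (Corollary 3.3). Another choice recovers their three sufficient budgets and improves the risk at the two smaller ones (Corollary 3.4).

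**Main proof ideas.** Let $\tau(x)=\operatorname{dist}(x,\mathbb Z)$. Up to a dilation of the input, our functions are
$$\lambda\,\tau\circ g,\qquad g\text{ a spline with integer slopes.}$$
Where $g$ has slope $a$, the function $\tau\circ g$ is a triangle wave of frequency $a$. The waves of frequencies $a$ and $a+1$ are a constant distance apart in $L^2$, however large $a$ is. Every digit of the slope therefore matters, although none is ever read.

About $k$ blocks store order $kw^2$ slopes. Another $k$ blocks produce order $w^k$ periods of $\tau$, which allows $w^k$ choices for each slope. The logarithm of the number of choices is then of order $kw^2\cdot k\log w$. One factor of depth counts the slopes, and the other measures their range.

### 1.1 Related work and scope

Each ingredient has a precedent. Creating oscillations by repeated folding is due to Montúfar et al. (2014) and Telgarsky (2016). Daubechies et al. (2022) realize splines with order $Lw^2$ knots by placing knots at the zero crossings of coarser splines, with one channel reserved for the input and one for a running sum. Lemma 4.1 is an easy case of that mechanism, in a slope-jump form also used by Nagler (2026). Daubechies et al. also construct a Riesz basis of triangle waves; we need only pairwise separation. Klusowski and Barron (2017) use packings indexed by frequencies for shallow networks. Balancing gains across layers is standard (Neyshabur et al., 2015), and its use for this budget, with spare blocks acting as scalar gains, comes from Jiang et al.

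The closest counting argument is that of Ou and Bölcskei (2026), who obtain global entropy quadratic in depth from splines of exponentially large amplitude. Such a packing is not local. Our contribution is the observation that folding steep splines bounds their amplitude and keeps them separated. Nagler (2026) gives a self-contained and more general version of the approximation theorem above, with simplified components, but his proof still uses digit extraction and median smoothing.

We treat the lower bounds quadratic in depth. The upper bounds and the low-budget rate of Jiang et al. are separate results, which we neither use nor reprove.

## 2. Problem setup

The model and the class are those of Jiang et al.

**Regression model.** Let $\mu$ be the uniform distribution on $[0,2)$, and write $\|f\|_{L^2}$ for the norm of $L^2(\mu)$. The data are $n$ independent copies of $(T,f^\star(T)+\xi)$, where $T\sim\mu$ and $\xi\sim N(0,\sigma^2)$ are independent.

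**Blocks and their cost.** With $\rho(u)=\max\{u,0\}$, a block is a map between Euclidean spaces, given in the form
$$s(x)=\sum_j v_j\,\rho(\omega_j^\top x-\beta_j)+Ux+u_0 .$$
The terms of the sum are its atoms. Its cost, which goes back to Parhi and Nowak (2022), is
$$\operatorname{cost}(s)=\sum_j\|v_j\|_1\|\omega_j\|_2+\|s(0)\|_1+\sum_r\|s(e_r)-s(0)\|_1,$$
where $e_r$ runs over the standard basis of the input space.

**Deep class.** A *chain* is a composition of blocks, each with at most $w$ atoms, that has scalar input and output and intermediate dimensions at most $w$. Let $\mathfrak V_{L,w}(f)$ be the infimum of the summed block costs over chains of $L$ blocks that equal $f$ on $[0,2)$. Set
$$\mathcal C_{L,w}(A,B)=\{f:\mathfrak V_{L,w}(f)\le A,\ \|f\|_\infty\le B\},$$
$$\mathfrak R_n^*(A,B,\sigma)=\inf_{\widehat f}\ \sup_{f^\star\in\mathcal C_{L,w}(A,B)}\mathbb E\|\widehat f-f^\star\|_{L^2}^2 .$$

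**Notation.** We write $\kappa=(A/L)^L$. Logarithms are natural, and $c$ stands for a positive universal constant, not always the same one.

## 3. Main results

We first state the packing in the parameters of its construction, and then translate it into those of the earlier theorem.

### 3.1 A local packing: slopes as frequencies

The construction has a number of stages $k$ and a folding factor $p$. Its entropy and its price are measured by
$$M=k^2w^2\log p,\qquad P=w^8(10p)^{2k}.$$

**Theorem 3.1 (Local packing).** *Let $w\ge8$, $k\ge4$, $2\le p\le w$ and $L\ge2k+5$ be integers. For all $A,B>0$ and $0<\lambda\le\min\{B,\kappa/P\}$, there is a family $\{F_z:z\in\mathcal Z\}\subset\mathcal C_{L,w}(A,B)$ with $\log|\mathcal Z|\ge M/256$ such that*
$$0\le F_z\le\frac\lambda2,\qquad \frac{\lambda}{14}\le\|F_z-F_{z'}\|_{L^2}\le\frac\lambda2\quad(z\ne z').\tag{1}$$

**Theorem 3.2 (Minimax lower bound).** *For $w,k,p,L$ as in Theorem 3.1, all $A,B,\sigma>0$ and all $n\ge1$,*
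$$\mathfrak R_n^*(A,B,\sigma)\ge c\,\min\Big\{B,\ \sigma\sqrt{M/n},\ \kappa/P\Big\}^2 .$$

### 3.2 Consequences: quadratic depth at small budgets

Jiang et al. work with the quantities
$$M_d=\lfloor c_M(w-1)^2d^2\log(w-1)\rfloor,\qquad \Pi_d=4w(w^2+w^{3/2})^{d-1},\qquad \Lambda_d(A)=\frac{\kappa}{M_d\Pi_d},$$
for a small universal $c_M$ and for $d,w$ above a universal threshold. We can take $c_M=1$. The next statement also holds for any $c_M\in(0,1]$ such that $M_d\ge1$.

**Corollary 3.3 (Theorems 3.3 and 3.4 of Jiang et al.).** *Let $w\ge15$ and $14\le d\le L-1$. For all $A,B>0$ and $0<\lambda\le\min\{B,\Lambda_d(A)\}$, the class $\mathcal C_{L,w}(A,B)$ contains a family satisfying (1) with $\log|\mathcal Z|\ge M_d/4096$. For every such $d$, and all $\sigma>0$ and $n\ge1$,*
$$\mathfrak R_n^*(A,B,\sigma)\ge c\,\min\Big\{B,\ \sigma\sqrt{M_d/n},\ \Lambda_d(A)\Big\}^2 .$$
*Moreover, $\mathfrak R_n^*(A,1,1)\ge c\min\{1,M_d/n\}$ whenever $A\ge Lw^{(2d+2)/L}$.*

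This is the case $p=w$. Under a smaller budget it is better to keep $k$ proportional to $L$ and to reduce $p$.

**Corollary 3.4 (Sufficient budgets).** *Let $w\ge8$, $L\ge16$ and $A\ge L\max\{20,w^{16/L}\}$. Then, for all $n\ge1$,*
$$\mathfrak R_n^*(A,1,1)\ge c\,\min\Big\{1,\ \frac{L^2w^2\log\min\{w,A/L\}}{n}\Big\}.$$
*In particular:*

*(a) $\mathfrak R_n^*(20Lw,1,1)\ge c\min\{1,L^2w^2\log w/n\}$;*

*(b) $\mathfrak R_n^*(20Lw^\varepsilon,1,1)\ge c\,\varepsilon\min\{1,L^2w^2\log w/n\}$ when $0<\varepsilon\le2$ and $L\ge32/\varepsilon$;*

*(c) $\mathfrak R_n^*(20L,1,1)\ge c\min\{1,L^2w^2/n\}$ when $L\ge16\log w$.*

These imply the three items of Corollary 3.5 of Jiang et al., where (b) has the factor $\varepsilon^2$ and (c) has the rate $L^2w^2/(n\log w)$.

## 4. Key lemmas and proof of the packing theorem

Fix $w,k,p,L$ as in Theorem 3.1 and put
$$b=\lfloor w/4\rfloor\ge2,\qquad K=kb^2,\qquad N=p^k\ge16 .$$
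During the construction we measure a block by
$$\operatorname{size}(s)=2\sum_j\|v_j\|_1\|\omega_j\|_1+\sum_{i,r}|U_{ir}|,$$
which ignores biases and constants. The size of a chain is the *product* of the sizes of its blocks. Lemma 4.3 will convert size into cost.

### 4.1 Storing: a spline with prescribed slopes

For $0\le i<kb$, call $I_i=[2ib,(2i+1)b]$ a *panel*. The panels lie in $[0,2K)$ and are separated by gaps of length $b$. Divide each panel into the unit *cells* $[2ib+r,\,2ib+r+1]$, $0\le r<b$. There are $K$ cells in all. A *word* $z$ assigns to each cell $(i,r)$ an integer
$$z_{i,r}\in\{rN+1,\dots,(r+1)N\}.$$
Thus there are $N^K$ words, and the entries of a word increase along each panel.

**Lemma 4.1 (Prescribed slopes).** *For each word $z$ there is $g_z:\mathbb R\to[0,Nw^3/2]$ with $g_z(0)=0$ such that, for every cell $(i,r)$,*
$$g_z(2ib+r+u)\in z_{i,r}\,u+\mathbb Z\qquad(0\le u\le1).\tag{2}$$
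*The map $t\mapsto g_z(Kt)/(Nw^3)$ is a chain of $k+2$ blocks of size at most $2K\cdot6^k$.*

*Proof.* Let $a_{i,r}=z_{i,r}-z_{i,r-1}$, with $z_{i,-1}=0$. These are integers in $[1,2N]$. Divide the panels into $k$ groups, where group $\ell$ consists of the $I_i$ with $\ell b\le i<(\ell+1)b$. For $0\le\ell<k$, let $S_\ell:\mathbb R\to\mathbb R^b$ be the continuous map that is affine between consecutive multiples of $b$, has coordinates
$$S_{\ell,r}(x)=a_{i,r}\,(x-2ib-r),\qquad 0\le r<b,$$
on each panel $I_i$ of group $\ell$, and vanishes at all multiples of $b$ outside those panels. In particular, $S_\ell$ vanishes on the panels of the other groups. Define
$$g_z(x)=\sum_{\ell=0}^{k-1}\sum_{r=0}^{b-1}\rho\big(S_{\ell,r}(x)\big).$$

*Values.* On $I_i$ we have $g_z(x)=\sum_r a_{i,r}\,\rho(x-2ib-r)$. This function is an integer at the integers of $I_i$, and its slope on cell $(i,r)$ is $a_{i,0}+\dots+a_{i,r}=z_{i,r}$. This proves (2), and also $g_z(0)=0$. Everywhere $|S_{\ell,r}|\le2Nb$, and at most two of the maps $S_\ell$ are nonzero at any point. Hence $0\le g_z\le4Nb^2\le Nw^3/2$.

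*Blocks.* The slopes of $S_{\ell,r}$ are at most $4N$ in absolute value, so their jumps are at most $8N$. Writing $v_j\in\mathbb R^b$ for the slope jump of $S_\ell$ at $jb$, we get
$$S_\ell(x)=\sum_{j=2\ell b-1}^{2\ell b+2b}v_j\,\rho(x-jb),\qquad \sum_j\|v_j\|_1\le(2b+2)\,8Nb\le\tfrac32Nw^2 .$$
Use a state $(x,y,u)\in\mathbb R\times\mathbb R^b\times\mathbb R$, of dimension $b+2\le w$. Start with $t\mapsto(Kt,0,0)$, of size $K$. For $\ell=0,\dots,k-1$ apply
$$(x,y,u)\longmapsto\Big(x,\ \frac{S_\ell(x)}{Nw^2},\ u+\frac1w\sum_r\rho(y_r)\Big).$$
This block has $3b+2\le w$ atoms and size at most $2+2(\frac32+\frac14)\le6$. Finish with $(x,y,u)\mapsto u+\frac1w\sum_r\rho(y_r)$, of size at most $2$. Each sum $\sum_r\rho(S_{\ell,r}(Kt))$ is added to $u$ exactly once, with the factor $1/(Nw^3)$, so the output is $g_z(Kt)/(Nw^3)$. ∎

### 4.2 Folding: from slopes to frequencies

The function $\tau(x)=\operatorname{dist}(x,\mathbb Z)$ is even and $1$-periodic, with values in $[0,\frac12]$.

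**Lemma 4.2 (Triangle waves).**

*(i) For integers $2\le q_1,\dots,q_m\le w$, the map $u\mapsto\tau(q_1\cdots q_mu)$ agrees on $[0,\frac12]$ with a chain of $m$ blocks of size at most $\prod_j4q_j^2$.*

*(ii) For distinct positive integers $a,a'$,*
$$\int_0^1\big(\tau(au)-\tau(a'u)\big)^2\,du\ge\frac2{\pi^4}.$$

*Proof.* (i) On $[0,\frac12]$,
$$\tau(qu)=qu+2q\sum_{j=1}^{q-1}(-1)^j\rho\Big(u-\frac j{2q}\Big).$$
This block has $q-1$ atoms and size at most $4q^2$, and it maps $[0,\frac12]$ into itself. Since $\tau(x)\in\pm x+\mathbb Z$, we have $\tau(q\tau(x))=\tau(qx)$. Composition therefore multiplies the frequencies.

(ii) Suppose $a<a'$. The function $\tau(a'u)$ has period $1/a'$, so its Fourier coefficients on $[0,1]$ vanish outside the multiples of $a'$. It is thus orthogonal to $\cos(2\pi au)$, whereas
$$\int_0^1\tau(au)\cos(2\pi au)\,du=2\int_0^{1/2}u\cos(2\pi u)\,du=-\frac1{\pi^2}.$$
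Apply Cauchy–Schwarz, using $\int_0^1\cos^2(2\pi au)\,du=\frac12$. ∎

### 4.3 Balancing: from a product to a sum

**Lemma 4.3 (Balancing).** *Let $f$ be a chain of at most $L$ blocks, of size at most $P$, with $f(0)=0$. Then $\mathfrak V_{L,w}(\lambda f)\le L(\lambda P)^{1/L}$ for every $\lambda>0$.*

*Proof.* A block with $s(0)=0$ satisfies $\operatorname{cost}(s)\le\operatorname{size}(s)$. Indeed, $\|\omega_j\|_2\le\|\omega_j\|_1$, and because $\rho$ is $1$-Lipschitz,
$$\sum_r\|s(e_r)-s(0)\|_1\le\sum_j\|v_j\|_1\|\omega_j\|_1+\sum_{i,r}|U_{ir}|.$$

Append scalar identity blocks, each of size $1$, to write $f=s_L\circ\dots\circ s_1$. Let $m_\ell=\operatorname{size}(s_\ell)$. We may assume that all $m_\ell>0$, since otherwise $f=0$. Put $\theta=(\lambda\prod_\ell m_\ell)^{1/L}$ and
$$x_0=0,\quad x_\ell=s_\ell(x_{\ell-1}),\qquad \gamma_0=1,\quad\gamma_\ell=\gamma_{\ell-1}\theta/m_\ell .$$
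Then $x_L=f(0)=0$ and $\gamma_L=\lambda$, so the blocks
$$\tilde s_\ell(y)=\gamma_\ell\big(s_\ell(x_{\ell-1}+y/\gamma_{\ell-1})-x_\ell\big)$$
compose to $\lambda f$. Each has the same dimensions and number of atoms as $s_\ell$, vanishes at $0$, and has size $m_\ell\gamma_\ell/\gamma_{\ell-1}=\theta$. Their total cost is at most $L\theta\le L(\lambda P)^{1/L}$. ∎

### 4.4 Proof of Theorem 3.1

For each word $z$ define
$$F_z(t)=\lambda\,\tau\big(g_z(Kt)\big).$$
Then $0\le F_z\le\lambda/2\le B$, which also gives the upper bound on distances in (1).

*Membership.* The chain of Lemma 4.1 takes values in $[0,\frac12]$. Follow it by the chain of Lemma 4.2(i) with $k$ factors $p$ and three factors $w$, whose product is $Nw^3$. The result computes $\tau(g_z(Kt))$, vanishes at $0$, and has $2k+5\le L$ blocks. Since $K\le kw^2/16$ and $8k\le4^k$, its size is at most
$$2K\cdot6^k\,(4p^2)^k(4w^2)^3\le8k\cdot24^k\,p^{2k}w^8\le P .$$
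Lemma 4.3 and $\lambda P\le\kappa$ give $\mathfrak V_{L,w}(F_z)\le L\kappa^{1/L}=A$.

*Counting.* We use the greedy argument of Gilbert (1952). Let $\mathcal Z$ be a maximal set of words in which any two differ on at least $K/2$ cells. At most $2^KN^{K/2}$ words differ from a given word on fewer than $K/2$ cells. By maximality and $N\ge16$,
$$|\mathcal Z|\ge\frac{N^K}{2^KN^{K/2}}\ge N^{K/4}.$$
As $b\ge w/8$, it follows that $\log|\mathcal Z|\ge\frac14k^2b^2\log p\ge M/256$.

*Separation.* By (2), $F_z(t)=\lambda\,\tau(z_{i,r}u)$ when $Kt=2ib+r+u$ with $0\le u\le1$. Each cell corresponds to an interval of $\mu$-measure $1/(2K)$. For distinct $z,z'\in\mathcal Z$, apply Lemma 4.2(ii) on the cells where they differ:
$$\|F_z-F_{z'}\|_{L^2}^2\ge\frac K2\cdot\frac1{2K}\cdot\frac{2\lambda^2}{\pi^4}=\frac{\lambda^2}{2\pi^4}\ge\Big(\frac\lambda{14}\Big)^2 .\qquad∎$$

The standard testing argument for Theorem 3.2 and the substitutions for the two corollaries are in Appendix A.

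## 5. Discussion

A packing asks less of a network than an approximation theorem does. Approximation requires a prescribed value at each location, so the stored digits have to be retrieved. A packing requires only that different parameters give distant functions, and folding achieves this. The gaps between panels need no special treatment either: $\tau$ bounds the output there, and the panels alone supply the separation.

The improvement in Corollary 3.4 comes from the storage blocks. Each holds order $w^2$ slopes but has size at most $6$, so the only factor in $P$ that grows both with the depth and with $p$ comes from the folds. Lowering $p$ shrinks the range of the slopes and preserves their number. Shortening the coding network, as in the earlier proof, reduces both.

Bit extraction does give more in other directions. It yields optimal approximation rates, and Jiang et al. use it to exhibit a shattered grid. Our construction gives neither. We also do not address whether the factor $\log\min\{w,A/L\}$ in Corollary 3.4 is optimal.

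## Impact Statement

This is a mathematical note that shortens the proof of a statistical lower bound. We foresee no direct societal effects.

## AI Disclosure Statement

The arguments and the text were produced by an AI system. The proofs have not been formally verified.

## Appendix A. Proofs of the minimax bounds and the corollaries

### A.1 Proof of Theorem 3.2

We use Fano's inequality in the following form (Wainwright, 2019, Section 15.3). Suppose that finitely many laws $(\mathbb P_z)_{z\in\mathcal Z}$, with $|\mathcal Z|\ge2$, have pairwise Kullback–Leibler divergences at most $\beta$. If $z$ is uniform on $\mathcal Z$, then any rule for recovering $z$ from a draw of $\mathbb P_z$ errs with probability at least $1-(\beta+\log2)/\log|\mathcal Z|$.

Take the family of Theorem 3.1 with $\lambda=\frac18\min\{B,\sigma\sqrt{M/n},\kappa/P\}$. Its sample laws satisfy
$$D_{\rm KL}(\mathbb P_z\|\mathbb P_{z'})=\frac n{2\sigma^2}\|F_z-F_{z'}\|_{L^2}^2\le\frac{n\lambda^2}{8\sigma^2}\le\frac M{512}\le\frac12\log|\mathcal Z| .$$
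Since $k\ge4$, $w\ge8$ and $p\ge2$, we also have $\log|\mathcal Z|\ge M/256\ge4\log2$. Every rule therefore errs with probability at least $\frac14$.

Given an estimator $\widehat f$, consider the rule that selects the nearest member of the family. By (1), it can err only if $\|\widehat f-F_z\|_{L^2}\ge\lambda/28$. The worst-case risk of $\widehat f$ is thus at least $\frac14(\lambda/28)^2$. ∎

### A.2 Proof of Corollary 3.3

Take $p=w$ and $k=\lfloor d/3\rfloor$. For $d\ge14$,
$$k\ge\max\{4,d/4\},\qquad 2k+5\le d+1\le L,\qquad 4k+8\le2d-1 .$$
Hence $M\ge d^2w^2\log w/16\ge M_d/16$. Since $w\ge10$,
$$P\le w^{4k+8}\le w^{2d-1}\le M_d\Pi_d ,$$
so $\kappa/P\ge\Lambda_d(A)$. The first two claims now follow from Theorems 3.1 and 3.2. If $A\ge Lw^{(2d+2)/L}$, then $\kappa\ge w^{2d+2}\ge P$, and Theorem 3.2 gives the last claim. ∎

### A.3 Proof of Corollary 3.4

Write $\alpha=A/L\ge20$ and choose
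$$k=\lfloor L/4\rfloor,\qquad p_0=\lfloor\alpha/10\rfloor\ge2,\qquad p=\min\{w,p_0\}.$$
Since $L\ge16$, we have $k\ge\max\{4,L/8\}$ and $2k+5\le L$. Both $w^8$ and $(10p)^{2k}$ are at most $\alpha^{L/2}$, so $P\le\kappa$. Also $\alpha<10(p_0+1)\le15p_0\le p_0^5$, which gives $\log p\ge\frac15\log\min\{w,\alpha\}$. Theorem 3.2 yields the general bound.

The condition $\alpha\ge w^{16/L}$ holds in each special case. In (a), $w^{16/L}\le w$. In (b), $w^{16/L}\le w^{\varepsilon}$, and $\log\min\{w,\alpha\}\ge\frac\varepsilon2\log w$. In (c), $w^{16/L}\le e$, and $\log\min\{w,\alpha\}\ge\log8$. ∎
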